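\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\def\pr{\textup{pr}}
\def\var{\textup{var}}
\def\logit{\textup{logit}\,}
\def\ev{\textup{ev}}

\begin{document}
\title{\bf\Large Limits of double robustness in sensitivity analysis\\ beyond the ratio and difference scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sensitivity analysis for unmeasured confounding often specifies a counterfactual conditional mean as a known function $h$ of the observed one. Lu and Ding obtained doubly robust estimators on the ratio and difference scales, where $h$ is affine. We study how much of this robustness any estimator can retain for a general smooth $h$ with positive derivative. We assume bounded outcomes, overlap, $d$ covariates with a density bounded away from zero and infinity, and $\beta$-H\"older outcome regressions. Unless $h$ is affine in both arms, no smooth parametrization of the treatment model by one unknown function permits root-$n$ estimation of the average causal effect when $\beta<d/4$. For a single counterfactual mean, exactly one parametrization, up to relabeling, passes this barrier. It assumes that the treatment odds multiplied by $\sqrt{h'}$ are $\alpha$-H\"older. If $h$ is not linear fractional, as on the probit and complementary log-log scales, a new barrier appears at $d/6$: root-$n$ estimation is possible when $\beta>d/6$ and $\alpha+\beta>d/2$, and impossible under every such parametrization when $\beta<d/6$. In the distinguished parametrization, the minimax risk for $\beta<d/6$ and $\alpha\geq2\beta$ is $n^{-3\beta/d+o(1)}$.
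\end{abstract}

\section{Introduction}

Observational data cannot reveal whether treated and control units with the same covariates are comparable. One response is to posit how their mean potential outcomes differ and to report estimates over a range of such differences \citep{robins1999}. \citet{lu2023} showed that, if the comparison is a ratio or a difference, small changes to the standard estimators preserve double robustness, with one propensity score model serving both arms. For bounded outcomes, however, these scales can imply counterfactual means outside the range of the outcome. A link function avoids the problem. \citet{sjolander2022} developed outcome regression estimators on link scales, and Lu and Ding mention this generalization without extending their theory to it.

Some information on such extensions is available. On the odds ratio scale, double robustness can be recovered by modeling a baseline treatment probability in place of the propensity score \citep{vansteelandt2007}, although the models for the two arms may then conflict \citep{dahabreh2022}. With the propensity score, the remainder bound of \citet{scharfstein2021} contains a squared regression error. \citet{rotnitzky2021} and \citet{ying2024} gave general conditions for doubly robust estimating functions. Measuring errors in a regression and its Riesz representer, \citet{jin2025} proved sharp lower bounds in two regimes, one with only a product of errors and one with an additional square. Under H\"older smoothness, the product and the square correspond to the classical root-$n$ thresholds $\alpha+\beta=d/2$ \citep{robins2008,robins2009} and $\beta=d/4$ \citep{bickel1988,birge1995}. \citet{mackey2018} and \citet{escanciano2026} studied when the quadratic bias of a given model can be removed.

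These results do not say what the best choice of treatment model can achieve on a general scale. We answer this question with lower bounds over all estimators and all smooth parametrizations by one unknown function, and with an estimator that attains the resulting thresholds. The main finding is a third regime. A particular offset in the treatment model turns the squared error into a cube, whose coefficient is proportional to the Schwarzian derivative of $h$. The threshold then falls from $d/4$ to $d/6$, and it cannot fall further unless that derivative vanishes. We also identify the minimax exponent below the threshold. Finally, we show that for the average causal effect with one treatment model, the affine scales are the only ones that pass $d/4$. To our knowledge, the cubic regime and the lower bounds over all parametrizations are new. The doubly robust cases and the product term are included for completeness.

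\subsection{A running example}\label{sec:example}

Suppose that we study the effect of smoking on a binary indicator of elevated homocysteine among smokers. To allow for confounding, we posit that smokers, had they not smoked, would have a risk higher than that of comparable non-smokers by $\gamma>0$ on the probit scale. Let there be ten continuous covariates, and let the risk $\mu(X)$ among non-smokers have H\"older smoothness $\beta=2$. If the log odds of smoking have smoothness $\alpha=4$, the minimax error for the counterfactual mean is $n^{-2/5+o(1)}$. If instead the log odds equal $\gamma\Phi^{-1}\{\mu(X)\}/2$ plus a function of that smoothness, a root-$n$ asymptotically normal estimator exists. No coefficient other than $\gamma/2$ has this property. Section~\ref{sec:scales} derives these statements.

\subsection{Organization of the paper}

Section~\ref{sec:review} reviews the sensitivity model. Section~\ref{sec:main} gives the upper and lower bounds for one counterfactual mean, and Section~\ref{sec:scales} applies them to common scales. Section~\ref{sec:ext} treats general treatment models and the average causal effect. Section~\ref{sec:disc} lists what remains open. The supplementary material constructs the estimator and proves all results.

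\section{Review of sensitivity analysis based on counterfactual means}\label{sec:review}

We observe $n$ independent copies of $(X,Z,Y)$, with covariates $X\in[0,1]^d$, a binary treatment $Z$, and an outcome $Y=Y(Z)\in[0,1]$. Write $e(X)=\pr(Z=1\mid X)$ and $\mu_z(X)=E(Y\mid Z=z,X)$. The regressions take values in a compact interval $I\subset(0,1)$ with nonempty interior. Unless a H\"older exponent is given, ``smooth'' means infinitely differentiable.

\begin{assumption}[sensitivity model]\label{ass:h}
For $z=0,1$, we have $E\{Y(z)\mid Z=1-z,X\}=h_z\{\mu_z(X)\}$, where $h_z:I\to[0,1]$ is known and is smooth with $h_z'>0$ on a neighborhood of $I$.
\end{assumption}

The ratio scale of \citet{lu2023}, with constant sensitivity parameters, has $h_1(\mu)=\mu/\varepsilon_1$ and $h_0(\mu)=\varepsilon_0\mu$. A link $g$ gives $h_1(\mu)=g^{-1}\{g(\mu)-\gamma_1\}$ and $h_0(\mu)=g^{-1}\{g(\mu)+\gamma_0\}$. Assumption~\ref{ass:h} identifies
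$$
\psi_1=E\{(1-Z)Y(1)\}=E[(1-Z)h_1\{\mu_1(X)\}],\qquad \psi_0=E\{ZY(0)\}=E[Zh_0\{\mu_0(X)\}].
$$
It therefore identifies the average causal effect and the average causal effect on the treated units:
\begin{equation}\label{eq:tau}
\tau=E\{(2Z-1)Y\}+\psi_1-\psi_0,\qquad \tau_{\textsc{t}}=\{E(ZY)-\psi_0\}/E(Z).
\end{equation}
The other terms in \eqref{eq:tau} are means of observed variables, and $\psi_1$ becomes $\psi_0$ if we exchange the arms. We thus focus on $\psi_0$, which we call the counterfactual mean, and write $(\psi,\mu,h)$ for $(\psi_0,\mu_0,h_0)$ until Section~\ref{sec:ate}.

\section{Upper and lower bounds for one counterfactual mean}\label{sec:main}

\subsection{Motivation and parametrization of the treatment model}

Double robustness lets a simple treatment model compensate for a rough outcome regression. When $\mu$ is rough, it matters which feature of the treatment mechanism we assume to be simple. Given a known smooth function $r>0$, define $a(X)$ by
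\begin{equation}\label{eq:offset}
\logit e(X)=\log a(X)+\log r\{\mu(X)\}.
\end{equation}
This is a logistic model with an offset. The choice $r=1$ gives the usual propensity score model.

\begin{definition}[model and minimax risk]\label{def:model}
Fix $\alpha,\beta>0$ and $L\geq2$. The model $\mathcal P(r)$ contains all laws such that $X$ has a density $f$ with values in $[1/L,L]$, the function $\mu$ has values in $I$ and $\beta$-H\"older norm at most $L$, and the function $a$ has values in $[1/L,L]$ and $\alpha$-H\"older norm at most $L$. The minimax risk is $R_n=\inf_{\hat\psi}\sup_{\mathcal P(r)}E|\hat\psi-\psi|$.
\end{definition}

The $s$-H\"older norm is the largest of the sup norms of the derivatives of order less than $s$ and the $(s-\lceil s\rceil+1)$-H\"older seminorms of those of order $\lceil s\rceil-1$. Definition~\ref{def:model} implies overlap and requires no smoothness of $f$. Below, $c$ and $C$ are positive constants that do not depend on $n$ or on the law within the model.

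Let $Sh=h'''/h'-(3/2)(h''/h')^2$ be the Schwarzian derivative. Classically, $Sh\equiv0$ if and only if $h$ is linear fractional, and $r=(h')^{-1/2}$ satisfies $r''=-r\,Sh/2$ \citep{ovsienko2005}. We call $r\propto(h')^{-1/2}$ the \emph{square-root offset}.

\begin{definition}[order of robustness]\label{def:kappa}
Let $\rho=\min(\alpha+\beta,\kappa\beta)/d$, where
$$
\kappa=\begin{cases}
2,&\text{if $r^2h'$ is not constant on $I$},\\
3,&\text{if $r^2h'$ is constant and $Sh\not\equiv0$ on $I$},\\
\infty,&\text{if $r^2h'$ is constant and $Sh\equiv0$ on $I$}.
\end{cases}
$$
\end{definition}

Only the values of $h$ and $r$ on $I$ affect the problem. We extend them to a neighborhood of $I$ so that any identities in Definition~\ref{def:kappa} continue to hold.

\subsection{Estimation and lower bounds}

For working values $m$ and $b$ of $\mu(X)$ and $a(X)$, define
$$
\phi(m,b)=Zh(m)+(1-Z)\,b\,r(m)h'(m)(Y-m).
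$$
At the true values, $\phi-\psi$ is the usual nonparametric influence function. For $h(\mu)=\varepsilon_0\mu$ and $r=1$, it gives the doubly robust estimator of Lu and Ding. The first result explains Definition~\ref{def:kappa}.

\begin{theorem}[bias of the estimating function]\label{thm:bias}
Suppressing the argument $X$, we have
\begin{equation}\label{eq:bias}
E\{\phi(m,b)\mid X\}-e\,h(\mu)=(1-e)\{r(m)h'(m)(b-a)(\mu-m)-aD(\mu,m)\},
\end{equation}
where, uniformly for $\mu$ and $m$ in a neighborhood of $I$,
$$
D(\mu,m)=\begin{cases}
\dfrac{(r^2h')'(m)}{2r(m)}(\mu-m)^2+O(|\mu-m|^3),&\kappa=2,\\[2ex]
-\dfrac{r(m)h'(m)Sh(m)}{12}(\mu-m)^3+O(|\mu-m|^4),&\kappa=3,\\[1ex]
0,&\kappa=\infty.
\end{cases}
$$
\end{theorem}

Theorem~\ref{thm:bias} alone does not establish a gain, because $a$ is defined through the unknown $\mu$. Substituting $m$ in \eqref{eq:offset} would give $b$ an error of order $|\mu-m|$ and restore the square. We instead fit $b$ through the equation
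\begin{equation}\label{eq:fit}
E\big[Z-(1-Z)\,b\,\{r(m)+r'(m)(Y-m)\}\mid X\big]=0,
\end{equation}
which transmits an error of order only $|\mu-m|^2$. Section~\ref{sec:estimator} combines \eqref{eq:fit} with local polynomial fits on almost $n$ cubes and a correction for the sampling noise in each cube.

\begin{theorem}[upper bound]\label{thm:upper}
For every $\epsilon\in(0,1)$, there is an estimator $\hat\psi$ such that
$$
\sup_{\mathcal P(r)}E(\hat\psi-\psi)^2\leq C\{n^{-1}+n^{-2\rho(1-\epsilon)}\}.
$$
If $\rho(1-\epsilon)>1/2$, then $n^{1/2}(\hat\psi-\psi)$ converges in distribution, under every law in $\mathcal P(r)$, to a normal variable with mean zero and variance $\var[\phi\{\mu(X),a(X)\}]$.
\end{theorem}

The next result shows that no other estimator can improve the threshold $\rho=1/2$.

\begin{theorem}[lower bounds]\label{thm:lower}
Suppose that $\rho<1/2$. The following bounds hold for all large $n$, even if $Y$ is binary.
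\begin{enumerate}
\item[(a)] We have $R_n\geq cn^{-2\rho/(1+2\rho)}$, even if $X$ is known to be uniform. In particular, $n^{1/2}R_n\to\infty$.
\item[(b)] If $\kappa\geq3$, or $r$ is affine, or $\alpha\leq2\beta$, then $R_n\geq n^{-\rho}\exp\{-C(\log n)^{1/2}\}$. Hence $R_n=n^{-\rho+o(1)}$.
\end{enumerate}
When $\kappa=3$ and $\alpha\geq2\beta$, both lower bounds hold even if it is known that $a\equiv1$.
\end{theorem}

Part (b) covers both the propensity score model and the square-root offset. Suppose that $Sh\not\equiv0$, $\alpha\geq2\beta$ and $\beta<d/6$. The minimax exponents in these two models are then exactly $2\beta/d$ and $3\beta/d$.

\section{Application to common sensitivity scales}\label{sec:scales}

Table~\ref{tab:scales} evaluates Definition~\ref{def:kappa} on five scales. For the square-root offset, $\kappa=\infty$ exactly when $r$ is affine, so the last column can be read from the third.

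\begin{table}[ht]
\centering
\caption{Root-$n$ thresholds for $\beta$, in addition to the threshold $d/2$ for $\alpha+\beta$. Here $\gamma\neq0$ and $\Gamma=\exp(\gamma)$.}\label{tab:scales}
\medskip
\begin{tabular}{lllcc}
&&&\multicolumn{2}{c}{threshold}\\
scale&$h(\mu)$&square-root offset $r(\mu)$&no offset&with offset\\ \hline
difference&$\mu+\gamma$&$1$&none&none\\
ratio&$\Gamma\mu$&$1$&none&none\\
logit&$\Gamma\mu/(1-\mu+\Gamma\mu)$&$1-\mu+\Gamma\mu$&$d/4$&none\\
probit&$\Phi\{\Phi^{-1}(\mu)+\gamma\}$&$\exp\{\gamma\Phi^{-1}(\mu)/2\}$&$d/4$&$d/6$\\
compl.\ log-log&$1-(1-\mu)^\Gamma$&$(1-\mu)^{(1-\Gamma)/2}$&$d/4$&$d/6$
\end{tabular}
\end{table}

On the logit scale with a binary outcome, $a(X)$ is the odds of treatment given $X$ and $Y(0)=0$. This recovers the known doubly robust parametrization. In general, with $r=(h')^{-1/2}$, the function $a$ is the geometric mean of the treatment odds $e/(1-e)$ and the Riesz weight $h'(\mu)e/(1-e)$. Modeling either of these two directly gives $\kappa=2$ unless $h$ is affine. Thus the cubic regime does not conflict with the lower bounds of \citet{jin2025}.

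In the example of Section~\ref{sec:example}, $(d,\alpha,\beta)=(10,4,2)$. Without an offset, $\rho=2/5$ and Theorem~\ref{thm:lower}(b) applies. With coefficient $\gamma/2$, we have $\rho=3/5$ and Theorem~\ref{thm:upper} applies. Any other coefficient gives $\kappa=2$, and Theorem~\ref{thm:lower}(a) rules out the root-$n$ rate. The offset is a modeling assumption: it says which function is smoother than $\mu$, and different offsets give different models.

\section{Extensions}\label{sec:ext}

\subsection{Extension to general treatment models}

The additive form of \eqref{eq:offset} is not responsible for the thresholds. Replace it in Definition~\ref{def:model} by $\logit e(X)=\lambda\{a(X),\mu(X)\}$, where $\lambda$ is any known smooth function with $\partial\lambda/\partial a>0$.

\begin{proposition}[uniqueness of the square-root offset]\label{prop:general}
The following bounds hold for every $\alpha$ and all large $n$.
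\begin{enumerate}
\item[(a)] If $\beta<d/4$, then $R_n\geq cn^{-4\beta/(4\beta+d)}$ unless $\lambda(a,\mu)+\{\log h'(\mu)\}/2$ is a function of $a$ alone.
\item[(b)] If $\beta<d/6$ and $Sh\not\equiv0$ on $I$, then $R_n\geq cn^{-6\beta/(6\beta+d)}$ for every $\lambda$.
\end{enumerate}
\end{proposition}

The exception in (a) is the square-root offset after a relabeling of $a$. Both bounds are of larger order than $n^{-1/2}$.

\subsection{Extension to the average causal effect}\label{sec:ate}

A practical merit of the estimator of Lu and Ding is that it needs only one treatment model. To see whether other scales can share it, let
\begin{equation}\label{eq:two}
\logit e(X)=\lambda\{a(X),\mu_1(X),\mu_0(X)\},
\end{equation}
where $\lambda$ is known and smooth with $\partial\lambda/\partial a>0$. Impose the conditions of Definition~\ref{def:model} on $f$, on $a$, and on both $\mu_1$ and $\mu_0$.

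\begin{theorem}[one treatment model for both arms]\label{thm:ate}
Consider model \eqref{eq:two}. If $h_1$ and $h_0$ are affine on $I$ and $\lambda$ depends only on $a$, then $\tau$ is root-$n$ estimable whenever $\alpha+\beta>d/2$. In every other case, for $\beta<d/4$ and all large $n$, the minimax risk for $\tau$ is at least $cn^{-4\beta/(4\beta+d)}$. The lower bound holds even if $Y$ is binary, $X$ is uniform, and $a$ is an unknown constant.
\end{theorem}

Theorem~\ref{thm:ate} excludes even the logit scale, although each arm separately admits a doubly robust estimator there. Two treatment models can pass the barrier at the price of a further assumption. For example, take the probit scale with $\gamma_1=\gamma_0=\gamma$, and give each arm its offset from Table~\ref{tab:scales}. The two unknown functions satisfy
$$
\log a_1(X)+\log a_0(X)=\gamma\big[\Phi^{-1}\{\mu_1(X)\}-\Phi^{-1}\{\mu_0(X)\}\big]/2.
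$$
Both are therefore $\alpha$-H\"older if $a_0$ and the probit contrast in brackets are. Under this assumption, Theorem~\ref{thm:upper} applied to each arm gives root-$n$ estimation of $\tau$ for $\beta>d/6$ and $\alpha+\beta>d/2$.

\section{Discussion}\label{sec:disc}

The choice of sensitivity scale affects what can be estimated as well as how the results are interpreted. Several questions remain. We have not settled root-$n$ estimability on the boundary $\rho=1/2$. When $\kappa=2$, $r$ is not affine and $\alpha>2\beta$, we have the threshold but not the exponent below it. The same is true for $\kappa=3$ with a known covariate density. Finally, our estimator uses the constants in Definition~\ref{def:model}, and we have not studied adaptation or finite sample performance.

\newpage
\begin{center}\LARGE\bf Supplementary Material\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
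\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

Section~\ref{sec:add} defines the estimator and states three lemmas for the lower bounds. Section~\ref{sec:proofs} contains the proofs. Throughout, we divide $[0,1]^d$ into $k=\eta^{-d}$ cubes $Q$ of side $\eta$, where $1/\eta$ is an integer. We write $u\in[0,1]^d$ for the rescaled position of a point within its cube, and $U$ for that of $X$.

\section{Additional results}\label{sec:add}

\subsection{Construction of the estimator}\label{sec:estimator}

We approximate the contribution of each cube by a smooth function of finitely many moments. We estimate that function by a Taylor expansion with independent subsamples, as in \citet{koltchinskii2023}. \citet{liu2017} also avoid smoothness of $f$ for doubly robust functionals by using empirical Gram matrices.

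Let $\ell=\lceil\max(\alpha,\beta)\rceil$, and let $T\geq1$ be an integer with $T\min(\beta,1)\geq\alpha+\beta$. For a polynomial $m(u)$ and a smooth function $\varphi$, define the polynomial
$$
\langle\varphi\rangle_m=\sum_{j=0}^T\varphi^{(j)}\{m(0)\}\{m-m(0)\}^j/j!.
$$
Let $\mathcal V$ be the space of functions $V(u,z,y)=zA_1(u)+(1-z)\{A_2(u)+yA_3(u)\}$, where the $A_j$ are polynomials of degree at most $(T+3)\ell$. Give its finite-dimensional dual $\mathcal V^*$ a Euclidean norm. For $\nu\in\mathcal V^*$, define polynomials $m=m_\nu$ and $b=b_\nu$ of degree at most $\ell$ by requiring
\begin{align}
\nu\{A(1-z)(y-m)\}&=0,\label{eq:m}\\
\nu\big(A\,[z-(1-z)b\{\langle r\rangle_m+\langle r'\rangle_m(y-m)\}]\big)&=0\label{eq:b}
\end{align}
for all polynomials $A$ of degree at most $\ell$. These are two successive linear systems. Where both are nonsingular and $m(0)$ is near $I$, put
$$
\Psi(\nu)=\nu(\phi_\nu),\qquad\phi_\nu=z\langle h\rangle_m+(1-z)b\langle rh'\rangle_m(y-m).
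$$

Say that functions $(q,\mu,a)$ on the unit cube \emph{generate} $\nu$ if
$$
\nu(V)=\int\{a\,r(\mu)A_1+A_2+\mu A_3\}\,q\,du.
$$
The moments $\nu_Q(V)=kE\{1(X\in Q)V(U,Z,Y)\}$ are generated by the rescaled restrictions to $Q$ of $q=f(1-e)$, $\mu$ and $a$. In the model, $c_0\leq q\leq L$ for a constant $c_0>0$.

Let $\mathcal K$ be the set generated by measurable $q$ with $c_0\leq q\leq L$ and \emph{constants} $\mu\in I$ and $a\in[1/L,L]$. It is compact, because the set of such $q$ is weak-$*$ compact. For $\nu\in\mathcal K$, the matrices in \eqref{eq:m} and \eqref{eq:b} are the positive definite Gram matrices with weights $q$ and $q\,r(\mu)$, and the solutions are $m\equiv\mu$ and $b\equiv a$. Thus $m_\nu$, $b_\nu$ and $\Psi(\nu)$ are smooth near $\mathcal K$. After multiplying by a smooth cutoff equal to one near $\mathcal K$, we regard $\Psi$ as a smooth function with compact support on $\mathcal V^*$.

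Take $1/\eta=\lceil n^{(1-\epsilon)/d}\rceil$ and $J=\lceil1/\epsilon\rceil$. Split the sample into equal folds $0,\ldots,J$, discarding at most $J$ observations and writing $n$ for the number kept. Let $\ev_i\in\mathcal V^*$ be evaluation at $(U_i,Z_i,Y_i)$, and put
$$
\hat\nu_{Q,j}=\frac{k(J+1)}{n}\sum_{i\in\textup{fold }j}1(X_i\in Q)\,\ev_i .
$$
Let $y^\circ$ be the projection of $y\in\mathcal V^*$ onto a fixed closed ball that contains the unit neighborhood of every possible $\nu_Q$. Let $G(y_0,\ldots,y_J)$ be the average, over cyclic shifts of the arguments, of
\begin{equation}\label{eq:G}
\sum_{j=0}^J\frac1{j!}\Psi^{(j)}(y_0^\circ)[y_1^\circ-y_0^\circ,\ldots,y_j^\circ-y_0^\circ].
\end{equation}
The estimator is $\hat\psi=k^{-1}\sum_QG(\hat\nu_{Q,0},\ldots,\hat\nu_{Q,J})$.

\subsection{Lemmas for the lower bounds}

The first lemma is the standard method of two fuzzy hypotheses \citep{tsybakov2009}.

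\begin{lemma}\label{lem:fuzzy}
Suppose that, under two priors on a model, a parameter has means that differ by $\Delta>0$ and variances at most $\Delta^2/128$. If the two mixture laws of the data are within total variation distance $1/2$, the minimax risk is at least $\Delta/32$.
\end{lemma}

The second lemma supplies every occurrence of the threshold $d/4$.

\begin{lemma}\label{lem:field}
Let $X$ be uniform, and let a response with finitely many values have conditional law $p_x$ given $X=x$. Let $p(t)$ be a smooth curve in the interior of the probability simplex. Let $F$ be smooth near $p(0)$, with $F''\{p(0)\}[\dot p(0),\dot p(0)]\neq0$. Suppose that the model contains all constant $p_x$ near $p(0)$, and all $p_x=p\{w(x)\}$ with $w$ of sufficiently small $\beta$-H\"older norm. If $\beta<d/4$, the minimax risk for $\int F(p_x)\,dx$ is at least $cn^{-4\beta/(4\beta+d)}$ for large $n$.
\end{lemma}

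For the lower bounds on $\psi$, we take $Y$ binary and draw the treated outcomes from a fixed law, so that they can be ignored. A conditional law $p$ then has three categories, with probabilities $e$, $(1-e)\mu$ and $(1-e)(1-\mu)$. With $F(p)=e\,h(\mu)$, we have $\psi=\int F(p_x)f(x)\,dx$.

\begin{lemma}\label{lem:pairs}
Consider any of the following cases:
\begin{enumerate}
\item[(i)] $\kappa$ is arbitrary, and $\Delta=\eta^{\alpha+\beta}$;
\item[(ii)] $\kappa=2$, either $r$ is affine or $\alpha\leq2\beta$, and $\Delta=\eta^{2\beta}$;
\item[(iii)] $\kappa=3$, and $\Delta=\eta^{3\beta}$.
\end{enumerate}
For small $\eta$, there are a random variable $\xi$ and conditional laws $p^\pm_\xi(u)$, with all probabilities bounded away from zero, that have the following properties.
\begin{enumerate}
\item[(P1)] They equal one fixed law $p_*$ for $u_1\geq1/2$. Any choice of a sign and a value of $\xi$ in each cube gives functions $\mu$ and $a$ that satisfy Definition~\ref{def:model}. In case (iii), $a\equiv1$.
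\item[(P2)] For every $u$, $E\,p^+_\xi(u)=E\,p^-_\xi(u)$.
\item[(P3)] We have $\big|\int E[F\{p^+_\xi(u)\}-F\{p^-_\xi(u)\}]\,du\big|\geq c\Delta$.
\item[(P4)] In cases (i) and (iii), for any $j$ points $u^{(l)}$ and categories $o_l$,
$$
\Big|E\prod_{l=1}^jp^+_\xi(o_l\mid u^{(l)})-E\prod_{l=1}^jp^-_\xi(o_l\mid u^{(l)})\Big|\leq C^j\Delta.
$$
\end{enumerate}
\end{lemma}

Case (i) adapts the construction of \citet{robins2009}, and case (ii) is the usual symmetric perturbation. Case (iii) uses two perturbations of opposite skewness.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:bias}}

Substituting $e=(1-e)a\,r(\mu)$ gives \eqref{eq:bias} with
$$
D(\mu,m)=r(\mu)\{h(\mu)-h(m)\}-r(m)h'(m)(\mu-m).
$$
Both $D$ and $\partial_\mu D$ vanish at $\mu=m$, and
$$
\partial_\mu^2D(\mu,m)=(r^2h')'(\mu)/r(\mu)+r''(\mu)\{h(\mu)-h(m)\}.
$$
Taylor's theorem gives the case $\kappa=2$. If $r^2h'$ is constant, the first term vanishes and $r''=-r\,Sh/2$. Then $\partial_\mu^2D(m,m)=0$ and $\partial_\mu^3D(m,m)=-r(m)h'(m)Sh(m)/2$, which gives the case $\kappa=3$. If also $Sh\equiv0$, then $\partial_\mu^2D\equiv0$, so $D\equiv0$.

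\subsection{Proof of Theorem~\ref{thm:upper}}

All bounds below are uniform over the model and the cubes. Since $G$ is bounded, it suffices to consider large $n$.

We first bound the approximation error. The oscillations of $\mu$ and $a$ on a cube tend to zero, so the distance from $\nu_Q$ to $\mathcal K$ tends to zero and the cutoff is inactive at $\nu_Q$. For a weight bounded away from zero and infinity, the weighted least squares projection onto polynomials of degree at most $\ell$ is bounded in sup norm, by equivalence of norms on those polynomials. By \eqref{eq:m}, $m=m_{\nu_Q}$ is such a projection of $\mu$. Comparing with a Taylor polynomial of $\mu$ gives
$$
\|m-\mu\|_\infty\leq C\eta^\beta .
$$
Hence $\|m-m(0)\|_\infty\leq C\eta^{\min(\beta,1)}$, and $\|\langle\varphi\rangle_m-\varphi(m)\|_\infty\leq C\eta^{\alpha+\beta}$ for $\varphi\in\{h,r,r',rh'\}$. It follows that
$$
\bar r:=\langle r\rangle_m+\langle r'\rangle_m(\mu-m)=r(\mu)+O(\eta^{\alpha+\beta}+\eta^{2\beta}).
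$$
By \eqref{eq:b}, $b$ is the projection of $a\,r(\mu)/\bar r$ with weight $q\bar r$. Therefore
$$
\|b-a\|_\infty\leq C(\eta^\alpha+\eta^{2\beta}).
$$
When $\kappa=\infty$, $r$ is affine and the terms $\eta^{2\beta}$ are absent from the last two displays. In all three cases, integrating \eqref{eq:bias} over $Q$ gives
\begin{equation}\label{eq:approx}
\big|\Psi(\nu_Q)-kE[1(X\in Q)Zh\{\mu(X)\}]\big|\leq C\eta^{\min(\alpha+\beta,\kappa\beta)}=Ck^{-\rho}.
\end{equation}

We next bound the bias from sampling. The $\hat\nu_{Q,j}$ are independent and identically distributed over $j$, with mean $\nu_Q$. For fixed $s\geq2$, Rosenthal's inequality gives
$$
E|\hat\nu_{Q,j}-\nu_Q|^s\leq C\{(k/n)^{s/2}+(k/n)^{s-1}\}\leq C(k/n)^{s/2}.
$$
Put $\bar\nu_Q=E\hat\nu_{Q,0}^\circ$. The projection moves $\hat\nu_{Q,0}$ only if $|\hat\nu_{Q,0}-\nu_Q|>1$, and by at most that distance. Thus $|\bar\nu_Q-\nu_Q|\leq C(k/n)^{(J+1)/2}$. Given fold $0$, the mean of \eqref{eq:G} is the Taylor polynomial of $\Psi$ of order $J$ about $\hat\nu^\circ_{Q,0}$, evaluated at $\bar\nu_Q$. The same argument applies to each cyclic shift. Taylor's theorem yields
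$$
|E\,G(\hat\nu_{Q,0},\ldots,\hat\nu_{Q,J})-\Psi(\nu_Q)|\leq C(k/n)^{(J+1)/2}=o(n^{-1/2}).
$$
With \eqref{eq:approx}, this gives $|E\hat\psi-\psi|\leq Cn^{-\rho(1-\epsilon)}+o(n^{-1/2})$.

We then bound the variance. The function $G$ is Lipschitz, and it has bounded second derivatives where all arguments are within distance one of $\nu_Q$. There $G(\nu,\ldots,\nu)=\Psi(\nu)$. By cyclic symmetry, each partial derivative of $G$ at $(\nu_Q,\ldots,\nu_Q)$ equals $\Psi'(\nu_Q)/(J+1)$. Consequently, for arbitrary arguments $y_j$, adding $t$ to one of them changes $G$ by
\begin{equation}\label{eq:incr}
\frac{\Psi'(\nu_Q)t}{J+1}+O\Big\{|t|\Big(|t|+\sum_j|y_j-\nu_Q|\Big)\Big\}.
\end{equation}
Let $Q_i$ be the cube containing $X_i$, and put $N=\hat\psi-n^{-1}\sum_i\Psi'(\nu_{Q_i})\ev_i$. Define $N^{-i}$ and $\hat\nu^{-i}_{Q,j}$ by replacing $\ev_i$ with zero. They do not depend on observation $i$. By \eqref{eq:incr} with $t=k(J+1)\ev_i/n$,
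$$
|N-N^{-i}|\leq Cn^{-1}\Big(k/n+\sum_j|\hat\nu^{-i}_{Q_i,j}-\nu_{Q_i}|\Big).
$$
Conditioning on $X_i$ gives $E(N-N^{-i})^2\leq Ck/n^3$. The Efron--Stein inequality gives
$$
\var(N)\leq\sum_iE(N-N^{-i})^2\leq Ck/n^2=o(n^{-1}).
$$
The variables $\Psi'(\nu_{Q_i})\ev_i$ are independent and bounded. Hence $\var(\hat\psi)\leq C/n$, which proves the risk bound.

Finally, we identify the linear term. Let $\nu\in\mathcal K$ have constants $(\mu,a)$, and let $\nu'$ be near $\nu$. Then $m_{\nu'}-\mu$ and $b_{\nu'}-a$ are $O(|\nu'-\nu|)$. Multiply \eqref{eq:bias} by $q/(1-e)$ and integrate. Since $T\geq1$, we obtain $\nu(\phi_{\nu'})=\Psi(\nu)+O(|\nu'-\nu|^2)$. Therefore
$$
\Psi(\nu')=\nu(\phi_{\nu'})+(\nu'-\nu)(\phi_{\nu'})=\Psi(\nu)+(\nu'-\nu)(\phi_\nu)+O(|\nu'-\nu|^2),
$$
so $\Psi'(\nu)\ev_i=\phi_\nu(U_i,Z_i,Y_i)$. Apply this to the $\nu$ generated by the weight $q$ of $Q_i$ and the constants $\mu(X_i)$ and $a(X_i)$. That $\nu$ is within $o(1)$ of $\nu_{Q_i}$, so $\Psi'(\nu_{Q_i})\ev_i=\phi_i+o(1)$ uniformly, where $\phi_i$ is $\phi\{\mu(X),a(X)\}$ at observation $i$. Since $E\phi_i=\psi$,
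$$
\hat\psi-E\hat\psi=n^{-1}\sum_i(\phi_i-\psi)+o_p(n^{-1/2}).
$$
If $\rho(1-\epsilon)>1/2$, the bias is $o(n^{-1/2})$ and the central limit theorem completes the proof.

\subsection{Proof of Lemma~\ref{lem:fuzzy}}

Given an estimator, select the prior whose mean is closer to it. The two error probabilities sum to at least $1/2$. By Chebyshev's inequality, the parameter is within $\Delta/4$ of its prior mean with probability at least $7/8$. Thus the two probabilities of an estimation error of at least $\Delta/4$ sum to at least $1/4$. One of the Bayes risks is at least $\Delta/32$.

\subsection{Proof of Lemma~\ref{lem:field}}

We use the following scaling fact here and in the next proof. If the derivatives of $w_0$ of orders $0,\ldots,\lceil s\rceil$ are $O(\delta)$, then $w_0(x/\eta)$ has $s$-H\"older norm $O(\delta\eta^{-s})$.

Let $\omega$ be smooth, equal to one on $[0,1]^d$, and supported in $(-1,2)^d$. With independent $\theta_j$ uniform on $[0,1]$, define
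$$
W(x)=\cos\Big\{2\pi\sum_{j\in\mathbb Z^d}\theta_j\,\omega(x/\eta-j)\Big\}.
$$
At each $x$, some $\theta_j$ has coefficient one, so the sum is uniform modulo one. Hence the law of $W(x)$ does not depend on $x$, and it has mean zero and variance $1/2$. The restrictions of $W$ to cubes with indices congruent modulo $3$ depend on disjoint sets of the $\theta_j$, so they are independent.

Let $\delta=c_1\eta^\beta$ with $c_1$ small. The first prior takes $p_x=p\{\delta W(x)\}$. The second is the point mass at the constant $\bar p=E\,p\{\delta W(x)\}$. Both are supported on the model. Expanding $F$ about $\bar p$ shows that the prior means of the parameter differ by
$$
\Delta=\tfrac14\delta^2\,\big|F''\{p(0)\}[\dot p(0),\dot p(0)]\big|+O(\delta^3)\asymp k^{-2\beta/d}.
$$
The variance under the first prior is $O(1/k)$, which is $o(\Delta^2)$ because $\beta<d/4$.

Let $p_x'$ be an independent copy of $p_x$, and put
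$$
\Sigma=\int\sum_o\frac{\{p_x(o)-\bar p(o)\}\{p'_x(o)-\bar p(o)\}}{\bar p(o)}\,dx\ \geq-1 .
$$
The $\chi^2$ divergence of the first mixture from the second is $E(1+\Sigma)^n-1\leq E\exp(n\Sigma)-1$. The contribution of each cube to $\Sigma$ has mean zero and absolute value at most $C\delta^2/k$. Apply H\"older's inequality across the $3^d$ congruence classes and Hoeffding's lemma within each class. This gives $E\exp(n\Sigma)\leq\exp(Cn^2\delta^4/k)$. Take $1/\eta=\lceil Kn^{2/(d+4\beta)}\rceil$ with $K$ a large constant. The total variation distance is then at most $1/2$, and Lemma~\ref{lem:fuzzy} gives the result.

\subsection{Proof of Lemma~\ref{lem:pairs}}

Choose $\mu_*$ in the interior of $I$, with $(r^2h')'(\mu_*)\neq0$ in case (ii) and $Sh(\mu_*)\neq0$ in case (iii). Let $p_*$ be the law with $\mu=\mu_*$ and $a=1$. A star denotes evaluation at this law. We use the coordinates $(e,v)$, where $v=(1-e)(\mu-\mu_*)$. The three category probabilities are affine in $(e,v)$.

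The curve $a=1$ has the equation
$$
e-(1-e)r_*-r_*'v=(1-e)\{r(\mu)-r_*-r_*'(\mu-\mu_*)\},\qquad\mu=\mu_*+v/(1-e).
$$
By the implicit function theorem, it is a smooth graph $e=\chi(v)$ near $(e_*,0)$. The equation shows that $\chi$ is affine if $r$ is affine, and that $(1+r_*)\chi''(0)=r_*''/(1-e_*)$. In particular, $\chi''(0)\neq0$ in case (iii).

Define the affine function $\Lambda(e,v)=eh_*+r_*h_*'v$. Clearly $F=\Lambda$ when $v=0$. In cases (ii) and (iii), Theorem~\ref{thm:bias} with $m=\mu_*$ and $b=a=1$ gives
\begin{equation}\label{eq:curve}
(F-\Lambda)\{\chi(v),v\}=c_\kappa v^\kappa+O(|v|^{\kappa+1}),\qquad c_\kappa\neq0.
\end{equation}

Fix a nonzero smooth function $0\leq B\leq1$ supported in the interior of $\{u\in[0,1]^d:u_1\leq1/2\}$. Put $t=\delta B(u)$ and $s=\delta'B(u)$, where $\delta=c_1\eta^\beta$ and $\delta'=c_1\eta^\alpha$ with $c_1$ small. In every construction below, $\mu-\mu_*=v/(1-e)$ is $t$ times a smooth function of $(t,s)$. The scaling fact gives the condition on $\mu$ in (P1), so only the condition on $a$ needs checking.

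\emph{Case (i).} Let $\xi=\pm1$ with equal probabilities, and set
$$
p^\pm_\xi=(\chi(\xi t)\pm\xi s,\ \xi t).
$$
Since $a=1$ when $s=0$, the function $a-1$ is $s$ times a smooth function of $(t,s)$. This gives (P1), and (P2) is immediate. Put $H(t,s)=F\{\chi(t)+s,t\}$. From $\partial_eF=h(\mu)+eh'(\mu)v/(1-e)^2$, we find $\partial_t\partial_sH(0,0)=h_*'/(1-e_*)^2>0$. The integrand in (P3) is
$$
\tfrac12\{H(t,s)+H(-t,-s)-H(t,-s)-H(-t,s)\}=2ts\{\partial_t\partial_sH(0,0)+o(1)\},
$$
which proves (P3). The difference in (P4) is a smooth function of $(\delta,\delta')$. It vanishes when $\delta'=0$ and, by the symmetry of $\xi$, when $\delta=0$. Its mixed derivative is $O(j^2)$, so it is $O(j^2\delta\delta')$.

\emph{Case (ii).} With the same $\xi$, set
$$
p^+_\xi=(\chi(\xi t),\ \xi t),\qquad p^-_\xi=(\{\chi(t)+\chi(-t)\}/2,\ 0).
$$
Then (P2) holds, and $a=1$ under $p^+_\xi$. Under $p^-_\xi$, the function $a-1$ is zero if $r$ is affine. Otherwise it is $t^2$ times a smooth function of $t$, with $\alpha$-H\"older norm $O(c_1^2\eta^{2\beta-\alpha})$. This gives (P1). By (P2), the contributions of $\Lambda$ cancel. By \eqref{eq:curve}, the integrand in (P3) is $c_2t^2+O(t^3)$.

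\emph{Case (iii).} Let $\xi=1$ with probability $2/3$ and $\xi=-2$ with probability $1/3$. Its first three moments are $0$, $2$ and $-2$. Since $\chi''(0)\neq0$, we can write
$$
E\chi(\xi t)-e_*=\chi''(0)t^2\{1+O(t)\}=\chi''(0)\zeta(t)^2,
$$
where $\zeta(t)=t+O(t^2)$ is smooth near zero. Thus $\iota(t)=\zeta^{-1}\{-\zeta(t)\}=-t+O(t^2)$ is smooth and satisfies $E\chi\{\xi\iota(t)\}=E\chi(\xi t)$ exactly. Set
$$
p^+_\xi=(\chi(\xi t),\ \xi t),\qquad p^-_\xi=(\chi\{\xi\iota(t)\},\ \xi\iota(t)).
$$
Both lie on the curve $a=1$, which gives (P1). The means of both coordinates agree, which gives (P2). By \eqref{eq:curve}, the integrand in (P3) is
$$
-2c_3\{t^3-\iota(t)^3\}+O(t^4)=-4c_3t^3+O(t^4).
$$
For (P4), write $p^\pm_\xi=\bar p+\varrho^\pm_\xi$, where $\bar p$ is the common mean. Then $E\varrho^\pm_\xi=0$ and $\varrho^\pm_\xi=\pm\xi t\dot p+O(\delta^2)$, where $\dot p$ is the derivative of the curve at $v=0$. Expand each product into $2^j$ terms. The terms with at most one factor $\varrho$ have equal means under the two signs. The terms with two such factors have means that agree up to $O(\delta^3)$. The remaining terms are $O(\delta^3)$. This proves (P4).

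\subsection{Proof of Theorem~\ref{thm:lower}}

We first compute the Hessian of $F=e\,h(\mu)$. Along a straight line in the simplex, $e$ and $(1-e)\mu$ are affine, so $(1-e)\ddot\mu=2\dot e\dot\mu$. Let $\dot\lambda=\dot e/\{e(1-e)\}$ be the derivative of $\logit e$. Then
\begin{equation}\label{eq:hess}
F''[\dot p,\dot p]=2\dot eh'\dot\mu+eh''\dot\mu^2+eh'\ddot\mu=e\,(h''\dot\mu^2+2h'\dot\lambda\dot\mu).
\end{equation}

\emph{Part (a).} Suppose first that $\kappa=2$ and $\rho=2\beta/d$. On the curve $a=1$, $\mu=\mu_*+t$, we have $\dot\lambda=r'/r$, so \eqref{eq:hess} equals $e(r^2h')'/r^2$. This is nonzero at some interior $\mu_*$. Lemma~\ref{lem:field} gives the claim.

Otherwise, case (i) or (iii) of Lemma~\ref{lem:pairs} applies with $\Delta=k^{-\rho}$. Take $X$ uniform. Under the prior with sign $\pm$, use $p^\pm_\xi$ in every cube, with independent $\xi$. By (P3), the prior means of $\psi$ differ by at least $ck^{-\rho}$. The prior variances are $O(1/k)=o(k^{-2\rho})$.

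Given the covariates, both mixtures factor over the cubes. A cube with at most one observation contributes nothing to the Kullback--Leibler divergence, by (P2). A cube with $j\geq2$ observations has $3^j$ response patterns, each with probability at least $c^j$. By (P4) and the $\chi^2$ bound, it contributes at most $C^jk^{-2\rho}$. For $k\geq n$, the total divergence is therefore at most
$$
k^{1-2\rho}\sum_{j\geq2}\frac{(Cn/k)^j}{j!}\leq Cn^2k^{-1-2\rho}.
$$
Take the smallest admissible $k\geq Kn^{2/(1+2\rho)}$, with $K$ a large constant. Pinsker's inequality and Lemma~\ref{lem:fuzzy} give the claim.

\emph{Part (b).} We also randomize the covariate density. Moment matching for lower bounds goes back to \citet{lepski1999}. \citet{aronow2026} used it under rough designs for variance estimation, with a subpolynomial loss of the same form.

Under the conditions of (b), one case of Lemma~\ref{lem:pairs} has $\Delta=k^{-\rho}$. Let $M=\lceil(\log n)^{1/2}\rceil$, and take the smallest admissible $k\geq n^{1+1/M}$. Let $w_i=1/2+i/M$ for $i=0,\ldots,M$. Let $\mathcal L_i$ be the Lagrange polynomials for these nodes, and put $\sigma_i=\mathcal L_i'(0)$. For every polynomial $A$ of degree at most $M$,
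\begin{equation}\label{eq:sigma}
\sum_i\sigma_iA(w_i)=A'(0).
\end{equation}
Moreover, $|\sigma_i|\leq2M|\mathcal L_i(0)|\leq2M(3M/2)^M/\{i!(M-i)!\}$. Hence
$$
\|\sigma\|:=\sum_i|\sigma_i|\leq2M(3M)^M/M!\leq17^M .
$$

Independently in each cube, draw $\xi$ and an independent index $i$ with probability $|\sigma_i|/\|\sigma\|$. Set $f=w_i$ on the half $u_1<1/2$ and $f=2-w_i$ on the other half. Under the first prior, use $p^+_\xi$ if $\sigma_i>0$ and $p^-_\xi$ if $\sigma_i<0$. Under the second prior, reverse this rule. All resulting laws belong to $\mathcal P(r)$, and every cube has probability $1/k$.

Condition on the cube in which each observation falls. This information has the same law under all parameter values, and the conditional mixtures factor over the cubes. Consider a cube with $j\leq M$ observations. At a configuration with $j_1$ of them in the first half, the two mixture densities differ by
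$$
\frac{1}{\|\sigma\|}\Big\{\sum_i\sigma_iw_i^{j_1}(2-w_i)^{j-j_1}\Big\}
\Big\{E\prod_{l=1}^jp^+_\xi(o_l\mid u^{(l)})-E\prod_{l=1}^jp^-_\xi(o_l\mid u^{(l)})\Big\}.
$$
If $j_1\geq2$, the first braces vanish by \eqref{eq:sigma}. If $j_1\leq1$, the second braces vanish by (P1) and (P2). Thus the total variation distance is at most the probability that some cube has more than $M$ observations. This is at most $n(n/k)^M/(M+1)!\leq1/2$.

By \eqref{eq:sigma}, $\sum_i\sigma_iw_i=1$. By (P1) and (P3), the prior means of $\psi$ therefore differ by at least
$$
ck^{-\rho}/\|\sigma\|\geq n^{-\rho}\exp\{-C(\log n)^{1/2}\}.
$$
The prior variances are $O(1/k)=O(1/n)$, which is negligible relative to the square of this difference because $\rho<1/2$. Lemma~\ref{lem:fuzzy} gives the lower bound, and Theorem~\ref{thm:upper} gives $R_n=n^{-\rho+o(1)}$.

When $\kappa=3$ and $\alpha\geq2\beta$, both parts can use case (iii), in which $a\equiv1$. This proves the last statement.

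\subsection{Proof of Proposition~\ref{prop:general}}

On a curve with $a$ constant and $\dot\mu=1$, the Hessian \eqref{eq:hess} equals $2eh'\,\partial_\mu\{\lambda+(\log h')/2\}$. Outside the exceptional case, it is nonzero at some interior point $(a_*,\mu_*)$. Since $\partial\lambda/\partial a>0$, all nearby constant conditional laws belong to the model. Lemma~\ref{lem:field} gives (a).

The bound in (a) implies that in (b), so it remains to treat the exceptional case. There $r=\exp\{\lambda(1,\cdot)\}$ has $\kappa=3$, and the model contains all laws in $\mathcal P(r)$ with $a\equiv1$. This submodel does not depend on $\alpha$. The last statement of Theorem~\ref{thm:lower}, with $\rho=3\beta/d$, gives (b).

\subsection{Proof of Theorem~\ref{thm:ate}}

If $\lambda$ depends only on $a$, then the treatment odds and their reciprocal have bounded $\alpha$-H\"older norms. If both $h_z$ are also affine, Theorem~\ref{thm:upper} applies to each arm with $r=1$, $\kappa=\infty$ and a larger $L$. The first statement follows from \eqref{eq:tau}.

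For the lower bound, take $Y$ binary, so that a conditional law has four categories. By \eqref{eq:tau}, $\tau$ is the average over $X$ of $(1-e)h_1(\mu_1)-e\,h_0(\mu_0)$ plus an affine function of that law. Write $\lambda_z=\partial\lambda/\partial\mu_z$. Consider a curve on which $a$ is constant and $(\mu_1,\mu_0)$ moves with constant velocity $(\dot\mu_1,\dot\mu_0)$. Then $\dot\lambda=\lambda_1\dot\mu_1+\lambda_0\dot\mu_0$. By \eqref{eq:hess} and its version with the arms exchanged, the Hessian in this direction is
$$
(1-e)(h_1''-2h_1'\lambda_1)\dot\mu_1^2-2\{(1-e)h_1'\lambda_0+e\,h_0'\lambda_1\}\dot\mu_1\dot\mu_0-e(h_0''+2h_0'\lambda_0)\dot\mu_0^2 .
$$
If it is nonzero at some interior $(a,\mu_1,\mu_0)$ for some velocity, Lemma~\ref{lem:field} gives the lower bound, using only laws with uniform $X$ and constant $a$.

Otherwise, all three coefficients vanish at every interior point:
$$
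\lambda_1=\frac{h_1''}{2h_1'},\qquad\lambda_0=-\frac{h_0''}{2h_0'},\qquad(1-e)h_1'\lambda_0+e\,h_0'\lambda_1=0 .
$$
Fix $(\mu_1,\mu_0)$ and vary $a$. By the first two equations, $\lambda_1$ and $\lambda_0$ stay fixed, while $e$ ranges over an interval. The third equation then forces $\lambda_1=\lambda_0=0$, and hence $h_1''=h_0''=0$. This is the case covered by the first statement.

\end{document}
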